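# DIMENSION-FREE RESCALE FACTORS FOR COVARIANCE MATRICES WITH A SPECIFIED MINIMIZER IN FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chun and Shapiro construct misspecified covariance matrices by imposing first and second order optimality conditions on a perturbation, and then shrinking it until the specified parameter is recovered. We ask how much shrinking can be necessary. For maximum likelihood factor analysis with all leverages below 1/2, we bound the rescale factor from below in terms of the largest leverage, the smallest uniqueness $u$ and the strength of the weakest factor. The bound does not involve the numbers of variables and factors, and the threshold 1/2 is sharp. As the weakest factor becomes strong, the worst case rescale factor of one-factor models tends to $1-u^{u/(1-u)}$. For any number of factors this formula is correct within a factor of two, and is asymptotically exact as $u\to0$ and as $u\to1$, where it tends to $1-1/e$. A dimension-free bound is also obtained for least squares with fixed diagonal weights and leverages below 1/2.

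**Key words.** Model misspecification, factor analysis, maximum likelihood, discrepancy function, global optimality, spectrahedron, coherence.

**AMS subject classifications.** 62H25, 90C26

## 1. Introduction.

A Monte Carlo study of a misspecified covariance structure needs a population matrix whose best fitting parameter is known. Cudeck and Browne [4] obtain one by adding to a model matrix a perturbation which preserves the first order optimality conditions (see [7] for an extension to moment structures). Chun and Shapiro [2] reach larger discrepancies by imposing the second order conditions as well. Since these conditions are local, their procedure ends by multiplying the perturbation by a *rescale factor*, which is found numerically. For the second order method its reported values are 0.9 and 1 [2, Tables 3.3 and 3.4].

The goal of this paper is to find out how small that factor can be. Consider the factor analysis model, which consists of the positive definite matrices

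$$\Sigma(\theta)=MM^T+\Psi,\qquad \theta=(M,\Psi),$$

where $M$ is $p\times k$ and $\Psi\succeq0$ is diagonal. We deal with the Maximum Likelihood (*ML*) and Generalized Least Squares (*GLS*) discrepancy functions

$$F_{ML}(S,\Sigma)=\ln|\Sigma|-\ln|S|+\mathrm{Tr}[S\Sigma^{-1}]-p,\qquad F_{GLS}(S,\Sigma)=\tfrac12\mathrm{Tr}\{[(S-\Sigma)W]^2\}.$$

The term $\ln|S|$ does not affect minimizers and is omitted when $S$ is singular.

Fix $\theta_0=(\Lambda_0,\Psi_0)$ with $\operatorname{rank}\Lambda_0=k$ and $\Psi_0\succ0$, and let $\Sigma_0=\Sigma(\theta_0)$. Among symmetric matrices $X$ with $\Sigma_0+X\succeq0$, let $\mathfrak M(\theta_0)$ consist of those for which $\theta_0$ is a global minimizer of $F(\Sigma_0+X,\Sigma(\cdot))$. Let $\mathcal X(\theta_0)$ consist of those for which this function has zero gradient and positive semidefinite Hessian at $\theta_0$. Both sets are closed, convex and contain $0$ [2]. The second is the spectrahedron over which Chun and Shapiro optimize. We define the rescale factor $\tau(\theta_0)$ as the largest $\tau\in[0,1]$ such that

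$$\tau\,\mathcal X(\theta_0)\subset\mathfrak M(\theta_0)\subset\mathcal X(\theta_0).\tag{1.1}$$

For the *ML* discrepancy function the answer involves three quantities. Let $\Lambda=\Psi_0^{-1/2}\Lambda_0$ have rows $\lambda_i^T$, and put

$$\mu=\max_i\lambda_i^T(\Lambda^T\Lambda)^{-1}\lambda_i,\qquad u=\min_i\frac1{1+\|\lambda_i\|^2},\qquad\gamma=\lambda_{\min}(\Lambda^T\Lambda).\tag{1.2}$$

These are the largest *leverage*, the smallest *uniqueness* (unique variance divided by total variance) and the *strength* of the weakest factor. We prove that if $\mu<1/2$, then

$$\tau(\theta_0)\ge c\,(1-2\mu)^{3/2}\min\{\gamma,u^3\},\tag{1.3}$$

where $c>0$ is an absolute constant. None of the three quantities can be removed, and $\tau(\theta_0)=0$ is possible when $\mu=1/2$. We also show that for $k=1$, fixed $u$ and $\gamma\to\infty$, the worst case value of $\tau(\theta_0)$ tends to

$$1-u^{u/(1-u)}.\tag{1.4}$$

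For every $k$ the corresponding limit lies between (1.4) and half of it, and its ratio to (1.4) tends to one at both ends of the range of $u$.

The set $\Sigma_0+\mathfrak M(\theta_0)$ is also known as a Voronoi cell or, in the *ML* case, a logarithmic Voronoi cell. Alexandr and Hoşten [1] identify Gaussian models, such as linear concentration models, whose cells are given exactly by the first order conditions. Cifuentes et al. [3] construct inner semidefinite approximations of Voronoi cells of varieties. Under identifiability and regularity conditions, [2, Proposition 2.1] shows that sufficiently small stationary perturbations belong to $\mathfrak M(\theta_0)$, without saying how small. We are not aware of an earlier bound on the ratio in (1.1).

The threshold 1/2 appears in Saunderson et al. [9, Theorem 4.2], who show that below it minimum trace factor analysis recovers an exact decomposition. Li and Shkolnik [8] give an operator norm perturbation bound for a relaxation of that method, under a condition which requires leverages below 1/9. Our Proposition 2.1 is a stability estimate of a different kind. It applies to every competing decomposition and holds for all leverages below 1/2.

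We use the following notation. By $|A|$, $\|A\|$ and $\|A\|_F$ we denote the determinant, the operator norm and the Frobenius norm, and by $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ the singular values. All projectors are orthogonal, $\mathbf 1$ is a vector of ones and $e_i$ is a coordinate vector. Throughout,

$$g(x)=x-1-\ln x.$$

Section 2 contains the lower bounds. Section 3 gives examples, from which the sharpness statements follow. Section 4 discusses consequences and limitations.

## 2. Theoretical Analysis.

We begin with two matrix inequalities which serve both discrepancy functions. In both, $L\succeq0$ is a $p\times p$ matrix of rank $k$ whose nonzero eigenvalues are at least $\omega>0$. We denote by $\Pi$ the projector onto its range, set $P=I-\Pi$, and assume that

$$\kappa=1-2\max_i\Pi_{ii}>0.$$

We put $\eta=\omega\sqrt\kappa/4$. The first inequality says that changing the diagonal of $L$ moves it away from all matrices of rank $k$.

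**PROPOSITION 2.1.** *For every $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_p)$,*

$$\sum_{j=1}^p\min\{\delta_j^2,\eta^2\}\le\frac8\kappa\sum_{j>k}\min\{\sigma_j(L+\Delta)^2,\eta^2\}.\tag{2.1}$$

*Proof.* For symmetric $Y$ the Cayley transform $C(Y)=(\eta I+\mathrm iY)(\eta I-\mathrm iY)^{-1}$ is unitary. Put $U=C(\Delta)$ and $J=I-2\Pi$. We have

$$UC(L)-I=2\mathrm i\eta\,(\eta I-\mathrm i\Delta)^{-1}(L+\Delta)(\eta I-\mathrm iL)^{-1}.$$

Hence the $j$-th singular value of this matrix is at most $\min\{2,\,2\sigma_j(L+\Delta)/\eta\}$. Let $Q$ project onto the span of its last $p-k$ right singular vectors, and set

$$x=\|U-I\|_F,\qquad y=\|(UJ-I)Q\|_F,\qquad z=\|(UC(L)-I)Q\|_F.$$

Since $U$ is diagonal and $\mathrm{Tr}\,J=p-2k$,

$$\|UJ-I\|_F^2=4k+\sum_j(1-2\Pi_{jj})|U_{jj}-1|^2\ge4k+\kappa x^2.$$

The left side is at most $4k+y^2$, because $\|UJ-I\|\le2$. Therefore $\sqrt\kappa\,x\le y$.

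The matrix $C(L)-J$ vanishes on the kernel of $L$ and has norm at most $2\eta/\omega=\sqrt\kappa/2$. Moreover $2\|\Pi Q\|_F=\|(J-I)Q\|_F\le x+y$. It follows that

$$y\le z+\tfrac14\sqrt\kappa\,(x+y)\le z+y/2,$$

and so $\kappa x^2\le4z^2$. This gives (2.1), since

$$x^2=\sum_j\frac{4\delta_j^2}{\eta^2+\delta_j^2}\ge\frac2{\eta^2}\sum_j\min\{\delta_j^2,\eta^2\},\qquad z^2\le\frac4{\eta^2}\sum_{j>k}\min\{\sigma_j(L+\Delta)^2,\eta^2\}.\quad\square$$

Next we show that the component of a model difference in a normal direction is quadratically small, even when the two parameter values are far apart.

**PROPOSITION 2.2.** *Let $X$ be symmetric with zero diagonal and $XL=0$. Let $E=L+\Delta-VV^T$, where $\Delta$ is diagonal and $V$ is $p\times k$. Then*

$$|\mathrm{Tr}[XE]|\le\frac{112\,\|X\|}{\kappa^{3/2}\omega}\,\rho,\qquad\text{where }\ \rho=\sum_j\min\{\sigma_j(E)^2,\ \omega\sigma_j(E)\}.$$

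*Proof.* Write $E=E_1+E_2$, where $E_1$ is the spectral part of $E$ with eigenvalues exceeding $\omega$ in absolute value, and let $m$ be its rank. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ retains the entries exceeding $\eta$ in absolute value, and let $n$ be their number. By Weyl's inequality $\sigma_{j+k}(L+\Delta)\le\sigma_j(E)$. Thus (2.1) gives $n\eta^2+\|\Delta_2\|_F^2\le8\rho/\kappa$, and

$$m\le\frac\rho{\omega^2},\qquad n\le\frac{128\rho}{\kappa^2\omega^2},\qquad\|\Delta_2-E_2\|_F^2\le\frac{15\rho}\kappa.$$

Put $Z=\Delta_2-E=VV^T-L-\Delta_1$, so that $\mathrm{Tr}[XE]=-\mathrm{Tr}[XZ]$. The singular values of $E_1$ sum to at most $\rho/\omega$. Hence, for every matrix $Y$,

$$|\mathrm{Tr}[YZ]|\le\|Y\|_F\sqrt{15\rho/\kappa}+\|Y\|\rho/\omega.\tag{2.2}$$

Let $P'$ project onto $\ker L\cap\ker\Delta_1$. Then $P-P'$ is a projector of rank at most $n$, and $X=PXP$. So the matrix

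$$Y_1=X-P'XP'=(P-P')X+P'X(P-P')$$

satisfies $\|Y_1\|\le2\|X\|$ and $\|Y_1\|_F\le\sqrt{2n}\,\|X\|\le16\|X\|\sqrt\rho/(\kappa\omega)$.

Let $Q$ be a projector of rank $p-k$ with $QV=0$, and put $Y_2=P'(I-Q)$. Since $ZP'=VV^TP'$,

$$|\mathrm{Tr}[P'XP'Z]|\le\|X\|\,\mathrm{Tr}[VV^TP']=\|X\|\,\mathrm{Tr}[Y_2Z].$$

Here $\|Y_2\|\le1$ and $\|Y_2\|_F^2\le\mathrm{Tr}[P(I-Q)]=\mathrm{Tr}[\Pi Q]$. To bound this trace, let $Q'$ project onto $\operatorname{range}Q\cap\ker\Delta_1\cap\ker E_1$. Then $LQ'=-(\Delta_2-E_2)Q'$, and consequently

$$\mathrm{Tr}[\Pi Q]\le m+n+\omega^{-2}\|LQ'\|_F^2\le144\rho/(\kappa\omega)^2.$$

Applying (2.2) to $Y_1$ and $Y_2$ we obtain

$$|\mathrm{Tr}[XZ]|\le\big(28\sqrt{15}\,\kappa^{-3/2}+3\big)\|X\|\rho/\omega,$$

which proves the assertion. $\square$

### 2.1. GLS Discrepancy Function.

For a diagonal weight matrix, Proposition 2.2 applies directly.

**THEOREM 2.3.** *Let $W\succ0$ be fixed and diagonal, and suppose that the largest leverage $\mu_W$ of $W^{1/2}\Lambda_0$ is less than 1/2. Then, for the GLS discrepancy function,*

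$$\tau(\theta_0)\ge\frac{(1-2\mu_W)^{3/2}}{224}\,\min\left\{1,\ \frac{\lambda_{\min}(\Lambda_0^TW\Lambda_0)}{\|W\Psi_0\|}\right\}.$$

*Proof.* After scaling the variables, $W=I$. Take $L=\Lambda_0\Lambda_0^T$ and $\omega=\lambda_{\min}(\Lambda_0^T\Lambda_0)$. For $X\in\mathcal X(\theta_0)$ the optimality conditions are $\mathrm{diag}\,X=0$, $X\Lambda_0=0$ and

$$\mathrm{Tr}[(dM)^TX(dM)]\le\tfrac12\|(dM)\Lambda_0^T+\Lambda_0(dM)^T+d\Psi\|_F^2$$

for all $dM$ and diagonal $d\Psi$ (cf. [2, Section 2.1]). Take $d\Psi=0$ and $dM=hv^T$, where $\Lambda_0^Th=0$ and $v$ is an eigenvector of $\Lambda_0^T\Lambda_0$ for $\omega$. This yields $X\preceq\omega I$. Also $X=PXP\succeq-P\Psi_0P$, so $\|X\|\le\max\{\omega,\|\Psi_0\|\}$.

For $\Sigma$ in the model and $E=\Sigma_0-\Sigma$,

$$F(\Sigma_0+tX,\Sigma)-F(\Sigma_0+tX,\Sigma_0)=\tfrac12\|E\|_F^2+t\,\mathrm{Tr}[XE].$$

By Proposition 2.2 this is nonnegative for $t$ up to the stated bound. $\square$

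### 2.2. ML Discrepancy Function.

From now on $F=F_{ML}$. By scale invariance we assume that $\Psi_0=I$, so that $\Sigma_0=I+\Lambda\Lambda^T$. Let $\Omega=I+\Lambda^T\Lambda$, and let $P$ project onto $\ker\Lambda^T$. The first order conditions and the constraint $\Sigma_0+X\succeq0$ reduce to

$$\mathrm{diag}\,X=0,\qquad X\Lambda=0,\qquad I+X\succeq0.\tag{2.3}$$

Under (2.3), and if $I+X\succ0$, we have $F(\Sigma_0+X,\Sigma_0)=-\ln|I+X|$.

For $\Psi\succ0$ we can write $\Sigma^{-1}=D-VV^T$, where $D=\Psi^{-1}$ and $V=DM(I+M^TDM)^{-1/2}$. This is a smooth change of coordinates onto the set $\{D-VV^T\succ0\}$. It sends $\theta_0$ to $D=I$, $V_0=\Lambda\Omega^{-1/2}$. With $E=\Sigma^{-1}-\Sigma_0^{-1}$, conditions (2.3) give

$$F(\Sigma_0+X,\Sigma)-F(\Sigma_0+X,\Sigma_0)=F(\Sigma_0,\Sigma)+\mathrm{Tr}[XE]=F(\Sigma_0,\Sigma)-\mathrm{Tr}[V^TXV].\tag{2.4}$$

The second order condition therefore says that, for all $dV$ and diagonal $dD$,

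$$\mathrm{Tr}[(dV)^TX(dV)]\le\tfrac12\big\|\Sigma_0^{1/2}\big(dD-V_0(dV)^T-(dV)V_0^T\big)\Sigma_0^{1/2}\big\|_F^2.\tag{2.5}$$

**THEOREM 2.4.** *If $\mu<1/2$, then $\tau(\theta_0)\ge\frac1{750}(1-2\mu)^{3/2}\min\{\gamma,1/\gamma\}$.*

*Proof.* Let $X\in\mathcal X(\theta_0)$. Since $\Sigma_0^{1/2}V_0=\Lambda$, the directions used in the proof of Theorem 2.3, inserted in (2.5), give $X\preceq\gamma I$. Hence $\|X\|\le\max\{1,\gamma\}$.

By continuity it is enough to consider competitors $\Sigma$ with $\Psi\succ0$. Apply Proposition 2.2 with $L=V_0V_0^T$, $\Delta=D-I$ and $\omega=\gamma/(1+\gamma)$. We have $F(\Sigma_0,\Sigma)=\sum_jg(1+x_j)$, where the $x_j$ are the eigenvalues of $\Sigma_0^{1/2}E\Sigma_0^{1/2}$. The singular values of that matrix dominate those of $E$, because $\Sigma_0\succeq I$. Also $g(1+x)\ge(1-\ln2)\min\{x^2,|x|\}$ for $x>-1$. Thus $\rho\le F(\Sigma_0,\Sigma)/(1-\ln2)$, and

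$$|\mathrm{Tr}[XE]|\le750\,(1-2\mu)^{-3/2}\max\{\gamma,1/\gamma\}\,F(\Sigma_0,\Sigma).$$

The result follows from (2.4). $\square$

### 2.3. ML Discrepancy Function with Strong Factors.

The last bound deteriorates as $\gamma\to\infty$, and there we need a different argument. We reduce the comparison with a competitor to one scalar inequality per variable. The starting point is the standard lifting behind the EM algorithm (cf. [5, 6]).

**LEMMA 2.5.** *Let $S\succ0$, and let $\Psi\succ0$ be diagonal. (i) If $S-MM^T\succ0$, then $F(S,MM^T+\Psi)\le F(S-MM^T,\Psi)$. (ii) For every $p\times k$ matrix $M'$ there is a $p\times k$ matrix $M$ such that $S-MM^T\succ0$ and $F(S,M'M'^T+\Psi)\ge F(S-MM^T,\Psi)$.*

*Proof.* The function $F$ is twice the Kullback–Leibler divergence between centered normal laws. Adding an independent $N(0,MM^T)$ vector cannot increase it, which gives (i).

For (ii), let $(x,f)$ have the model law, that is, $f\sim N(0,I)$ and $x|f\sim N(M'f,\Psi)$. Form a second law by taking $x\sim N(0,S)$ and keeping the conditional law of $f$ given $x$. Twice its divergence from the model law equals $F(S,M'M'^T+\Psi)$. Under the second law $\mathrm{Cov}(x|f)=S-MM^T\succ0$, where $M=\mathrm{Cov}(x,f)\mathrm{Cov}(f)^{-1/2}$. Now apply the chain rule, conditioning on $f$, and drop the nonnegative terms due to the law of $f$ and to the conditional means. $\square$

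We next choose coordinates for $M$. The choice amounts to coupling the competing factors closely to the specified ones, in the spirit of the Gaussian transportation inequality [10].

**LEMMA 2.6.** *Let $R\succ0$, $R\Lambda=\Lambda$ and $S=\Lambda\Lambda^T+R$. (i) If*

$$M=\Lambda A+R^{1/2}B,\qquad A^TA+B^TB=I,\tag{2.6}$$

*with $A$ of size $k\times k$ and $B$ of size $p\times k$, then $|S-MM^T|=|R|\,|A-\Lambda^TB|^2$. (ii) Every $p\times k$ matrix $M$ with $S-MM^T\succ0$ has a representation (2.6) such that*

$$-\ln\big(|A-\Lambda^TB|^2\big)-2\mathrm{Tr}[B^T\Lambda A]\ge r-2q/\sqrt\gamma,\tag{2.7}$$

*where $r=\|B\|_F^2$ and $q=\mathrm{Tr}[\Lambda(I-AA^T)\Lambda^T]$.*

*Proof.* The matrix $K=[\Lambda,\ R^{1/2}]$ satisfies $KK^T=S$. The columns of $\binom{I}{-\Lambda}\Omega^{-1/2}$ form an orthonormal basis of its kernel. So the solutions of the first equation in (2.6) are

$$\binom AB=K^TS^{-1}M+\binom I{-\Lambda}\Omega^{-1/2}Y,$$

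with $Y$ an arbitrary $k\times k$ matrix, and then $A-\Lambda^TB=\Omega^{1/2}Y$. The second equation in (2.6) becomes $Y^TY=I-M^TS^{-1}M$. Since $|S|=|R||\Omega|$, assertion (i) follows.

In (ii), $Y$ is nonsingular and is determined up to a left orthogonal factor. By the polar decomposition we can choose this factor so that $\Omega^{1/2}\Lambda^TS^{-1}MY^T$ is symmetric positive semidefinite. Then $H=\Omega^{1/2}AY^T$ is symmetric and $H\succeq YY^T\succ0$. Hence

$$G=\Omega^{1/2}AA^T\Omega^{1/2}=H(YY^T)^{-1}H$$

satisfies $H\preceq G\preceq\Omega$. We have $\mathrm{Tr}\,H=k-r-\mathrm{Tr}[B^T\Lambda A]$ and $|A-\Lambda^TB|^2=|H|^2|\Omega|/|G|$. Let $h_j\le x_j\le\omega_j$ be the ordered eigenvalues of $H$, $G$ and $\Omega$. The left side of (2.7) then equals

$$2r+\sum_j\big[2g(h_j)+\ln x_j-\ln\omega_j\big].$$

Let $f(x)=x-1$ on $[0,1]$ and $f(x)=\ln x$ on $[1,\infty)$. Then $g(h)+\ln x\ge f(x)$ whenever $0<h\le x$. Since $f$ is concave and $\omega_j\ge1+\gamma$,

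$$f(\omega_j)-f(x_j)\le\frac{1+\ln\omega_j}{\omega_j}(\omega_j-x_j)\le\min\{1,2/\sqrt\gamma\}\,(\omega_j-x_j).$$

Finally $\sum_j(\omega_j-x_j)=r+q$, and (2.7) follows. $\square$

In these coordinates the second order condition has the following consequence.

**LEMMA 2.7.** *Let $X\in\mathcal X(\theta_0)$ and $R=I+X$. Let $B$ be $p\times k$ with $\Lambda^TB=0$, and let $v_i^T$ be the rows of $R^{1/2}B$. Then*

$$\sum_i\big[\|v_i\|^2+2(\lambda_i^Tv_i)^2\big]\le\mathrm{Tr}[\Omega B^TB].$$

*Proof.* Replacing $X$ by $sX$ and letting $s\uparrow1$, we may assume that $R\succ0$. Let $S=\Sigma_0+X$. Let $M_\epsilon$ correspond through (2.6) to the pair $A_\epsilon=(I-\epsilon^2B^TB)^{1/2}$ and $\epsilon B$. The diagonal entries of $S-M_\epsilon M_\epsilon^T$ are

$$n_i=1+\epsilon^2\|B\lambda_i\|^2-\epsilon^2\|v_i\|^2-2\epsilon\lambda_i^TA_\epsilon v_i,$$

and $\sum_i\lambda_i^TA_\epsilon v_i=0$. The smooth curve $\theta_\epsilon=(M_\epsilon,\mathrm{diag}(n_i))$ passes through $\theta_0$. By Lemmas 2.5(i) and 2.6(i),

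$$\begin{aligned}F(S,\Sigma(\theta_\epsilon))-F(S,\Sigma_0)&\le\sum_i\ln n_i-\ln|A_\epsilon|^2\\&=\epsilon^2\Big\{\mathrm{Tr}[\Omega B^TB]-\sum_i\big[\|v_i\|^2+2(\lambda_i^Tv_i)^2\big]\Big\}+o(\epsilon^2).\end{aligned}$$

At $\epsilon=0$ the left side vanishes together with its derivative, and its second derivative is nonnegative. So the expression in braces is nonnegative. $\square$

The constant (1.4) comes from the next inequality. Let $\phi(x)=\ln(1+x)/x$, with $\phi(0)=1$.

**LEMMA 2.8.** *Let $0<t<1$ and $\alpha=-\ln(1-t)$. Suppose that $0\le y\le x$, $0\le z\le1$ and $\xi^2\le\min\{y(1-z),\,z(x-y)\}$. Then $n=1+y-tz-2\sqrt t\,\xi$ satisfies $n\ge1-t$, and*

$$g(n)-(\alpha-t)z-2\alpha\xi^2\le(1-\phi(x))\,y+2\alpha yz,\tag{2.8}$$

$$g(n)-(\alpha-t)z-2\alpha\xi^2\le\max\Big\{2\alpha,\ 1-\phi(x)+\frac1{4+2x}\Big\}\,y.\tag{2.9}$$

*Proof.* Note that $\alpha\ge t$. Suppose first that $n<1$. We show that $n\ge1-t$ and that the common left side is at most $2\alpha yz$, which implies both inequalities. If $z=1$, then $\xi=0$, so $n\ge1-t$ and $g(n)\le g(1-t)=\alpha-t$.

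If $z<1$, define $\sigma\ge0$ by $|\xi|=\sqrt t\,\sigma(1-z)$, and let $v=\max\{0,\sigma(2-\sigma)\}\le1$. Then $y\ge t\sigma^2(1-z)$, whence

$$n\ge z(1-t)+(1-z)(1-tv)\ge1-t,\qquad yz+\xi^2\ge t\sigma^2(1-z).$$

Since $g$ is convex and decreasing on $(0,1]$, it remains to check that $g(1-tv)\le2\alpha t\sigma^2$, that is,

$$\sum_{j\ge2}\frac{t^jv^j}j\le\sum_{j\ge2}\frac{2\sigma^2t^j}{j-1}.$$

This holds term by term. Indeed, on $[0,2]$ the function $\sigma^{j-2}(2-\sigma)^j$ is largest at $\sigma=(j-2)/(j-1)$, where it is at most $j^2/(j-1)^2\le2j/(j-1)$.

Suppose now that $n\ge1$, and put $\zeta=2\sqrt t\,|\xi|$. By Taylor's formula,

$$g(n)\le g(1+y+\zeta)\le g(1+y)+\frac{y\zeta}{1+y}+\frac{\zeta^2}{2(1+y)^2}.\tag{2.10}$$

Subtracting $\zeta^2/2\le2\alpha\xi^2$ and maximizing over $\zeta$, we get $g(n)-2\alpha\xi^2\le g(1+y)+y/(4+2y)$. The right side is convex in $y$ and vanishes at $0$. Bounding it by its chord over $[0,x]$ gives (2.9).

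If $y=x$, then $\zeta=0$ and (2.8) follows from (2.10). If $y<x$, we use the two estimates

$$(1-\phi(x))y-g(1+y)=y(x-y)\int_1^\infty\frac{ds}{s(s+y)(s+x)}\ge\frac{y(x-y)}{2(1+y)(1+x)},$$

$$2\alpha(yz+\xi^2)-\frac{\zeta^2}{2(1+y)^2}\ge\frac{\zeta^2}2\Big[\frac x{x-y}-\frac1{(1+y)^2}\Big]\ge\frac{\zeta^2y(1+x)}{2(x-y)(1+y)}.$$

The second uses $z\ge\xi^2/(x-y)$ and $1+2x+xy\ge(1+x)(1+y)$. By the arithmetic–geometric mean inequality the two right sides sum to at least $y\zeta/(1+y)$. Together with (2.10) this proves (2.8). $\square$

We can now prove the main bound. Put $a=\phi(1/u-1)=u\ln(1/u)/(1-u)$, so that $u\le a\le1$ and (1.4) equals $1-e^{-a}$. Define

$$b=\begin{cases}\sum_i\ln(1+\lambda_i^2)\Big/\sum_i\lambda_i^2,&k=1,\\[1ex]\max\left\{\dfrac{au}{2-u},\ \min\Big\{\dfrac13,\ a-\dfrac u2\Big\}\right\},&k\ge2.\end{cases}\tag{2.11}$$

In both cases $u/3\le b\le1$. For $k=1$ we have $b\ge a$, since $\phi$ is decreasing.

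**THEOREM 2.9.** *For all $p$, $k$ and $\theta_0$,*

$$\tau(\theta_0)\ge1-e^{-b}-\frac{20}{\sqrt{u\gamma}}.$$

*Proof.* Let $\nu=(u\gamma)^{-1/2}$ and $\alpha=b-20\nu$. We may assume that $\alpha>0$, since otherwise the bound is not positive. Then $\nu<1/20$, and $t=1-e^{-\alpha}$ satisfies $1-e^{-b}-20\nu\le t<2/3$. Fix $X\in\mathcal X(\theta_0)$ and put $R=I+X$, $R_t=I+tX$ and $S=\Lambda\Lambda^T+R_t$. Note that $S\succeq I/3$.

The sublevel sets of $F(S,\cdot)$ are compact, and the model is closed in the positive definite cone. So a global minimizer $\hat\Sigma=\hat M\hat M^T+\hat\Psi$ exists. We have to show that $F(S,\hat\Sigma)\ge F(S,\Sigma_0)$.

*Step 1: small unique variances.* Let $K=\hat\Sigma^{-1}$. Increasing a unique variance is always feasible, and hence $K_{ii}\ge(KSK)_{ii}\ge K_{ii}^2/3$. Thus $K_{ii}\le3$. Let $\mathcal I=\{i:\hat\psi_i<1/9\}$, and let $\Psi$ have the diagonal entries $\psi_i=\max\{\hat\psi_i,1/9\}$. Passing from $\hat\Psi$ to $\Psi$ does not increase the trace term of $F$. It increases the log-determinant by at most $\mathrm{Tr}[K(\Psi-\hat\Psi)]\le\#\mathcal I/3$. By Lemma 2.5(ii) there is $N=S-MM^T\succ0$ with

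$$F(S,\hat\Sigma)\ge F(N,\Psi)-\#\mathcal I/3.$$

*Step 2: separation of the variables.* Represent $M=\Lambda A+R_t^{1/2}B$ as in Lemma 2.6(ii). Rotating the columns of $\Lambda$ and of $M$, we may assume that $A=\mathrm{diag}(c_j)$. Then $B=\hat B\,\mathrm{diag}(s_j)$, where $c_j^2+s_j^2=1$ and $\|\hat B\|\le1$. Let $w_i^T$ be the rows of $R^{1/2}P\hat B$. Since $R$ has unit diagonal, $\|w_i\|\le1$. Define

$$y_i=\sum_js_j^2\lambda_{ij}^2,\qquad z_i=\sum_js_j^2w_{ij}^2,\qquad\xi_i=\sum_js_jc_j\lambda_{ij}w_{ij}.$$

By the Cauchy–Schwarz inequality these numbers satisfy the assumptions of Lemma 2.8 for any $x\ge\|\lambda_i\|^2$. Also $q=\sum_iy_i\ge\gamma r$, so $r\le u\nu^2q$.

Let $n_i=N_{ii}$ and $h_\psi(n)=n-n/\psi-\ln\psi=g(n)-g(n/\psi)$. Then

$$F(N,\Psi)=\sum_i\big[n_i-1-h_{\psi_i}(n_i)\big]-\ln|N|.$$

Moreover $\sum_i(n_i-1)=q-\mathrm{Tr}[B^TR_tB]-2\mathrm{Tr}[B^T\Lambda A]$. Since $R_t\preceq I+tPRP$, we have $\mathrm{Tr}[B^TR_tB]\le r+t\sum_iz_i$. Using $F(S,\Sigma_0)=-\ln|R_t|$ and both parts of Lemma 2.6, we arrive at

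$$F(S,\hat\Sigma)-F(S,\Sigma_0)\ge\sum_i\big[y_i-tz_i-h_{\psi_i}(n_i)\big]-\#\mathcal I/3-2\nu q.\tag{2.12}$$

*Step 3: approximation of $n_i$.* Let $\bar M=\Lambda A+\sqrt t\,R^{1/2}PB$. The diagonal entries of $S-\bar M\bar M^T$ are

$$\bar n_i=1+y_i-tz_i-2\sqrt t\,\xi_i,$$

and $\bar n_i\ge1/3$ by Lemma 2.8. The eigenvalues of the symmetric matrix $R_t^{1/2}-\sqrt tR^{1/2}P$ lie in $[0,1]$, so $\|M-\bar M\|_F^2\le r$. The rows of $M$ and $\bar M$ have norms at most $u^{-1/2}$, because $n_i$ and $\bar n_i$ are positive. Hence $\epsilon_i=n_i-\bar n_i$ satisfies

$$\sum_i\epsilon_i^2\le4r/u\le4\nu^2q.\tag{2.13}$$

We claim that

$$h_{\psi_i}(n_i)+\tfrac13\mathbb 1_{\{i\in\mathcal I\}}\le g(\bar n_i)+|g'(\bar n_i)\epsilon_i|+41\epsilon_i^2.\tag{2.14}$$

The function $\sup_{\psi\ge1/9}h_\psi$ equals $g$ on $[1/9,\infty)$ and continues along the tangent below $1/9$. Its derivative is Lipschitz with constant 81, which proves (2.14) for $i\notin\mathcal I$. For $i\in\mathcal I$ the left side equals $g(\bar n_i)-g(9\bar n_i)-8\epsilon_i+1/3$. Here $g(9\bar n_i)\ge g(3)>5/6$ and $8|\epsilon_i|-1/2\le32\epsilon_i^2$, so (2.14) holds again.

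*Step 4: use of the second order condition.* Apply Lemma 2.7 to $P\hat B\,\mathrm{diag}(s_jc_j)$ and to $P\hat B\,\mathrm{diag}(s_j^2)$, and add the results. With $\xi_i'=\sum_js_j^2\lambda_{ij}w_{ij}$ this gives

$$\sum_i\big(z_i+2\xi_i^2+2\xi_i'^2\big)\le\sum_js_j^2\Omega_{jj}=q+r.\tag{2.15}$$

We bound $\Phi=\sum_i[g(\bar n_i)-y_i+tz_i]$ in each of the cases of (2.11).

- If $k=1$, then $\xi_i'^2=y_iz_i$ and $\sum_i\phi(\lambda_i^2)y_i=bq$. So (2.8) with $x=\lambda_i^2$, together with (2.15), gives $\Phi\le-bq+\alpha(q+r)$.
- If $b=au/(2-u)$, use (2.8) with $x=1/u-1$, and $y_iz_i\le xz_i$. Since $1+2x=a/b$, inequality (2.15) gives $\Phi\le-aq+(a/b)\alpha(q+r)$.
- If $b=\min\{1/3,a-u/2\}$, use (2.9) with $x=1/u-1$. The maximum there is at most $1-b$, so $\Phi\le-bq+\alpha(q+r)$.

In all cases $\Phi\le-20\nu q+r\le-(20\nu-\nu^2)q$. In particular $\sum_ig(\bar n_i)\le q$. By Taylor's formula $g'(n)^2\le18g(n)$ for $n\ge1/3$. Therefore (2.13) yields $\sum_i|g'(\bar n_i)\epsilon_i|\le\sqrt{72}\,\nu q$. Substituting (2.14) into (2.12), we conclude that

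$$F(S,\hat\Sigma)-F(S,\Sigma_0)\ge\big(18-\sqrt{72}-165\nu\big)\nu q\ge0,$$

since $\nu<1/20$. This completes the proof. $\square$

Theorems 2.4 and 2.9 together cover all factor strengths.

**COROLLARY 2.10.** *There is an absolute constant $c>0$ such that (1.3) holds whenever $\mu<1/2$.*

*Proof.* We have $1-e^{-b}\ge1-e^{-u/3}\ge u/4$. If $\gamma\ge160^2/u^3$, Theorem 2.9 gives $\tau(\theta_0)\ge u/8$. Otherwise $1/\gamma>u^3/160^2$, and Theorem 2.4 applies. $\square$

## 3. Illustrations.

In this section we exhibit three ways in which the second order conditions fail to give global optimality for the *ML* discrepancy function. We keep $\Psi_0=I$.

The first two examples use a set $\mathcal J$ of variables with zero loadings. If $X$ is supported on $\mathcal J\times\mathcal J$, has zero diagonal and satisfies $-I\preceq X\preceq\gamma I$, then $X\in\mathcal X(\theta_0)$. Indeed, (2.3) holds. The $(\mathcal J,\mathcal J^c)$ block of the matrix on the right side of (2.5) is $-(dV)_{\mathcal J}\Lambda_{\mathcal J^c}^T$, where subscripts select rows. So that side is at least $\gamma\|(dV)_{\mathcal J}\|_F^2$, and (2.5) holds too.

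### 3.1. An Omitted Factor.

Give each of the $k$ factors its own $m$ indicators, with squared loadings $1/u-1$. Then $\gamma=m(1/u-1)$ and $\mu=1/m$. Suppose that $n=\lfloor\gamma\rfloor\ge1$. Add $n+1$ variables with zero loadings, and let $X=\mathbf 1\mathbf 1^T-I$ on these variables. Then $X\in\mathcal X(\theta_0)$, and for $t<1$

$$F(\Sigma_0+tX,\Sigma_0)=-n\ln(1-t)-\ln(1+nt).$$

A competitor can fit the indicators of one factor by their variances alone, and use the released factor to reproduce the block $(1-t)I+t\mathbf 1\mathbf 1^T$. Its discrepancy is

$$m\ln(1/u)-\ln(1+\gamma)=a\gamma-\ln(1+\gamma).$$

Since $nt\le\gamma$, the inclusion $tX\in\mathfrak M(\theta_0)$ forces $-n\ln(1-t)\le a\gamma$. That is,

$$\tau(\theta_0)\le1-\exp\big(-a\gamma/\lfloor\gamma\rfloor\big).\tag{3.1}$$

Taking $m=3$ and $u\to0$ shows that $u$ cannot be removed from (1.3). Taking $m\to\infty$ gives the sharp constant. Let $\tau_k(u)$ be the limit, as $\gamma_0\to\infty$, of the infimum of $\tau(\theta_0)$ over all $p$ and all $k$-factor parameters with smallest uniqueness $u$ and $\gamma\ge\gamma_0$.

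**THEOREM 3.1.** *For $0<u<1$ and every $k$,*

$$\tau_1(u)=1-u^{u/(1-u)},\qquad\tfrac12\tau_1(u)\le\tau_k(u)\le\tau_1(u).$$

*Moreover, uniformly in $k$, we have $\tau_k(u)\to1-1/e$ as $u\to1$, and $\tau_k(u)\sim u\ln(1/u)$ as $u\to0$.*

*Proof.* By (3.1), $\tau_k(u)\le1-e^{-a}$. For $k=1$ Theorem 2.9 gives the reverse inequality, because $b\ge a$.

For $k\ge2$ we have $b\le a$, so Theorem 2.9 and concavity give $\tau_k(u)\ge1-e^{-b}\ge(b/a)\tau_1(u)$. By (2.11), $b/a\to1$ as $u\to0$ and as $u\to1$, which proves the last assertion. If $b\ge a/2$, the bound $\tau_k(u)\ge\tau_1(u)/2$ follows as well. Otherwise (2.11) and $a\ge u$ show that $u<2/3$ and $b\ge1/3$. Then $\tau_1(u)\le\tau_1(2/3)=5/9$, while $1-e^{-1/3}>5/18$. $\square$

TABLE 3.1. *Limiting worst case rescale factors (rounded).*

| $u$ | $\to1$ | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|---|---|---|
| $\tau_1(u)$ | 0.632 | 0.613 | 0.578 | 0.500 | 0.370 | 0.226 | 0.045 |
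| Lower bound for $k\ge2$ | 0.632 | 0.540 | 0.404 | 0.283 | 0.283 | 0.186 | 0.041 |

### 3.2. A Heywood Competitor.

Take one factor with three equal nonzero loadings and $\gamma<1$, so that $\mu=1/3$ and $u>3/4$. Let $n=\lfloor1/\gamma\rfloor$. Add $n+1$ variables with zero loadings, and let $X=\gamma(I-\mathbf 1\mathbf 1^T)$ on them. Again $X\in\mathcal X(\theta_0)$.

Let $S=\Sigma_0+tX$. Let $\Sigma$ have the same diagonal as $S$, loadings $(1,-t\gamma,\dots,-t\gamma)$ on the added variables, and zero loadings elsewhere. Then $S$ and $\Sigma$ agree wherever $\Sigma^{-1}$ is nonzero, so $\mathrm{Tr}[S\Sigma^{-1}]=p$. Hence

$$F(S,\Sigma)-F(S,\Sigma_0)=3\ln(1+\gamma/3)-\ln(1+\gamma)+n\ln(1-t^2\gamma^2)\le\gamma^2\big(\tfrac12-nt^2\big).$$

Consequently $\tau(\theta_0)\le(2n)^{-1/2}\le\sqrt\gamma$, and $\gamma$ cannot be removed from (1.3).

### 3.3. Leverage One Half.

Wilson and Worcester [11] observed that six variables can have two isolated three-factor solutions. We need such an example with all six leverages equal to 1/2. Let $G=\mathbf 1\mathbf 1^T/3$ and $C=I-G$ be $3\times3$, and put

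$$L_0=\frac1{16}\begin{bmatrix}6C&\sqrt{12}\,C&0\\\sqrt{12}\,C&2C+G&0\\0&0&0\end{bmatrix},\qquad L_1=\frac1{16}\begin{bmatrix}12C+6G&\sqrt{12}\,C&0\\\sqrt{12}\,C&C&0\\0&0&0\end{bmatrix}.$$

These $7\times7$ matrices are positive semidefinite of rank 3, and their difference is diagonal. Write $L_0=V_0V_0^T$ and $L_1=V_1V_1^T$, and let $\theta_0$ have the coordinates $(V_0,I)$ of Section 2.2. Then $\gamma=1/15$ and $u=2/3$.

The projector $\Pi$ onto the range of $L_0$ has diagonal blocks $\frac34C$, $\frac14C+G$ and $0$. Its first six diagonal entries equal 1/2, so $\mu=1/2$. It follows that for diagonal $\Delta$

$$\|P\Delta P\|_F^2=\delta_7^2+\sum_{i<j}\Pi_{ij}^2(\delta_i+\delta_j)^2.$$

This form is positive definite, since $\Pi_{ij}\ne0$ within each of the two triples of variables. Put $Z=dD-V_0(dV)^T-(dV)V_0^T$. Then $PZP=P(dD)P$ and $P(dV)V_0^T=P(dD-Z)$. Hence the right side of (2.5) is at least a positive multiple of $\|P\,dV\|_F^2$. So every sufficiently small solution of (2.3) belongs to $\mathcal X(\theta_0)$.

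Let $h=e_1+e_2+e_3$, so that $L_0h=0$ and $h^TL_1h>0$. For small $\epsilon>0$ the matrix $X=\epsilon(he_7^T+e_7h^T)$ lies in $\mathcal X(\theta_0)$. Consider the competitor with coordinates

$$D=I+L_1-L_0,\qquad V=V_1+s\,e_7h^TV_1.$$

It coincides with $\Sigma_0$ at $s=0$, so $F(\Sigma_0,\Sigma)=O(s^2)$. On the other hand $\mathrm{Tr}[V^TXV]=2\epsilon s\,h^TL_1h$. By (2.4), $tX\notin\mathfrak M(\theta_0)$ for every $t>0$. Thus $\tau(\theta_0)=0$.

## 4. Discussion.

When all leverages are below 1/2, the spectrahedron of Chun and Shapiro determines the set of perturbations with a specified global minimizer up to a dilation which does not depend on the size of the model. In the *GLS* case of Theorem 2.3 the discrepancy is quadratic in $X$. The optimal value of their problem [2, (2.19)] is therefore within the factor $\tau(\theta_0)^{-2}$ of the largest attainable discrepancy.

The bounds can also be read as certificates for a fitted model. Let $\theta_0$ be a stationary point for $S$, and let $t>0$ not exceed one of our lower bounds. If the inflated residual $(S-\Sigma_0)/t$ belongs to $\mathcal X(\theta_0)$, which is decided by two eigenvalue computations, then $\theta_0$ is a global minimizer. If $t<\tau(\theta_0)$, the fitted matrix is moreover unique, since the difference of discrepancies is affine in the perturbation.

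Our constants for small models are conservative. Theorem 2.9 is vacuous unless $u\gamma>400$. For the seven-variable example of [2], Theorem 2.4 guarantees only about $2\times10^{-5}$, whereas 0.9 was found there for one particular direction. We do not claim that the exponents in (1.3) are optimal. The exact value of $\tau_k(u)$ for $k\ge2$ remains open, as do the cases of nondiagonal $W$ and of $W=S^{-1}$.
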